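# Short certificates without constraint qualifications for univariate polynomial semi-infinite programs and Hankel semidefinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear conic problems with rational data in which each constraint requires a univariate polynomial to be nonnegative or a Hankel matrix to be positive semidefinite. The numbers of variables and constraints and the degrees are unrestricted, with degrees counted in unary. Solutions and multipliers of such problems may need exponentially many digits. We prove that every strictly feasible problem has a strictly feasible solution that is obtained from the number 1 by polynomially many arithmetic operations. This yields an optimality criterion for rational feasible solutions that needs no constraint qualification and has certificates of polynomial length. It also places exact feasibility, optimality and immobility of constraints in $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$, where PosSLP is the problem of deciding whether an integer given by a sequence of arithmetic operations is positive. Exact feasibility belongs to NP if and only if PosSLP does. The results concern the existence of certificates, not the cost of finding them, and they do not cover general semidefinite programs.

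**Keywords:** semi-infinite programming, Hankel matrices, constraint qualification, optimality conditions, immobile indices, straight-line programs

**AMS Classification:** 90C34; 90C22; 90C46; 90C60

## 1. Introduction

A linear semi-infinite program has finitely many variables and a continuum of linear inequalities. When the inequalities depend polynomially on an index running over an interval, the program is a conic problem over cones of nonnegative univariate polynomials. The dual cones consist of positive semidefinite Hankel matrices [1]. Such problems arise in Chebyshev approximation, filter design and moment problems. Polynomials of degree two give second-order cone programming (SOCP). Higher degrees give a strictly richer class: by a theorem of Averkov [2], the cone of nonnegative polynomials of degree $2d$ has no lifted representation by matrix inequalities of order at most $d$.

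The Karush–Kuhn–Tucker (KKT) conditions may fail for these problems unless a constraint qualification (CQ) holds. Several CQ-free substitutes are known:

- Kostyukova and Tchemisova [3] obtain two criteria for SOCP from the *immobile indices*, that is, the constraints that are active at every feasible solution. The same concept was used for semi-infinite programs in [4].
- Ramana [5] constructs an exact dual for semidefinite programming (SDP). Hu [6] constructs one for SOCP that uses only second-order cones.
- Sequential conditions replace a multiplier by a sequence of approximate multipliers [7].

The authors of [3] compare such criteria by the amount of data they require and by how explicitly they can be checked. They also point out that sequential multipliers may diverge. This suggests asking whether optimality always has a certificate that is explicit and can be written with few *bits*. The results above do not settle the question, because they treat a real number as one unit of data. Even strictly feasible problems may have only solutions of exponential bit length. Pataki and Touzov [8] asked whether such solutions can be represented in polynomial space. They gave a partial answer, which includes the Hankel programs arising from the minimization of a univariate polynomial.

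A natural short description of a number is a *straight-line program*, a list of arithmetic operations that produces it. Deciding whether an integer so described is positive is the problem PosSLP of Allender et al. [9]. Tarasov and Vyalyi [10] reduced PosSLP to exact SDP feasibility. As for upper bounds, Ramana's certificates are checked in the real number model. Recent work places the existential theory of the reals, and hence SDP feasibility, in the counting hierarchy [11, 12]. Meiburg [11, §5.1] obtains the sharper bound $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$ for a class of SDPs that reduce to linear programs over algebraic numbers. He also shows that this complexity class lies in the second level of the counting hierarchy.

In this paper we treat problems with rational data and arbitrarily many univariate polynomial and Hankel constraints, of arbitrary degrees counted in unary. We prove that strictly feasible problems have solutions computed by straight-line programs of polynomial length. For this class, that answers the representation question of [8]. It also gives a CQ-free optimality criterion with short certificates and the bound $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$ for exact feasibility.

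The proof locates the quadrature nodes of the analytic centre. We magnify neighbourhoods of the nodes and observe that, away from polynomially many magnification levels, the constraint subspace is almost invariant under a dilation about the nodes. Positivity prevents it from being almost invariant under any shift of the nodes. The centre of the dilation can therefore be recovered by linear least squares.

Several ingredients have precedents. The central pair is that of Nesterov [1]. Recovering an exact Gram matrix from an approximate moment vector is close to the dual certificates of Davis and Papp [13]. Alternating short steps with long least-squares steps goes back to Vavasis and Ye [14], and our radii come from the classical Newton polygon. The use of doubly exponential tolerances follows Porkolab and Khachiyan [15].

Section 2 states the problem. Section 3 studies the nodes, and Section 4 proves the main theorem. Section 5 contains the optimality criterion and a discussion, and Section 6 gives two examples. Section 7 derives the complexity bounds, and Section 8 concludes.

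## 2. Problem statement and basic notions

For $d\ge1$, identify $Q\in\mathbb R^{2d+1}$ with the polynomial $Q(t)=\sum_{k=0}^{2d}Q_kt^k$. Put
$$v(t)=(1,t,\dots,t^d)^\top,\qquad \operatorname{ev}(t)=(1,t,\dots,t^{2d})^\top,\qquad H(\mu)=(\mu_{k+l})_{k,l=0}^d .$$
Then $H(\operatorname{ev}(t))=v(t)v(t)^\top$. The adjoint map $H^*$ sends a symmetric matrix $G$ to the polynomial $v(t)^\top Gv(t)$, and $G$ is called a *Gram matrix* of that polynomial. Define
$$\mathcal P_d=\{Q: Q(t)\ge0\ \ \forall t\in\mathbb R\},\qquad \mathcal H_d=\{\mu:H(\mu)\succeq0\}.$$

We use three classical facts. For the first two, see [1] and [16, Chapter 9].

- **(F1)** The cones $\mathcal P_d$ and $\mathcal H_d$ are closed and dual to each other, and $\mathcal P_d=\{H^*(G):G\succeq0\}$. Their interiors are $\{H^*(G):G\succ0\}$ and $\{\mu:H(\mu)\succ0\}$.
- **(F2)** If $H(\mu)\succ0$, then $\mu=\sum_{j=0}^d\lambda_j\operatorname{ev}(\theta_j)$ with real nodes $\theta_j$ and weights $\lambda_j>0$.
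- **(F3)** (Markov's inequality.) A polynomial $Q$ of degree at most $D$ satisfies $\max_{[-1,1]}|Q'|\le D^2\max_{[-1,1]}|Q|$.

Consider the problem
$$\mathbf{HP}:\qquad \max\ b^\top x\quad\text{s.t.}\quad z(i,x):=A_ix+c(i)\in K_i,\quad i\in I=I_P\cup I_H,$$
where $x\in\mathbb R^n$, $K_i=\mathcal P_{d_i}$ for $i\in I_P$, and $K_i=\mathcal H_{d_i}$ for $i\in I_H$. We abbreviate the constraints as $Ax+c\in K$ and denote the feasible set by $X$. A point $x$ is *strictly feasible* if $Ax+c\in\operatorname{int}K$. The dual cone $K^*$ is of the same type as $K$. We fix $e\in\operatorname{int}K$ with components $\sum_{k=0}^{d_i}t^{2k}$ for $i\in I_P$ and $\sum_{k=0}^{d_i}\operatorname{ev}(k)$ for $i\in I_H$.

The following constraints can be put in this form in polynomial time.

- A linear inequality $a\ge0$ is the condition $(a,0,1)\in\mathcal H_1$.
- A second-order cone constraint $\|z_*\|\le z_0$ holds iff there are $\zeta_l$ with $(z_0,z_l,\zeta_l)\in\mathcal H_1$ and $\sum_l\zeta_l\le z_0$.
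- A polynomial $Q$ of degree at most $d$ is nonnegative on a rational interval $[\alpha,\beta]$ iff $(1+t^2)^dQ\big((\alpha+\beta t^2)/(1+t^2)\big)\in\mathcal P_d$.
- The substitution $\zeta=(1+\mathrm it)/(1-\mathrm it)$, followed by multiplication by $(1+t^2)^d$, identifies nonnegative trigonometric polynomials of degree at most $d$ with $\mathcal P_d$. By duality, it identifies positive semidefinite Hermitian Toeplitz matrices with $\mathcal H_d$.

A *program* of length $\ell$ starts from the number 1 and performs $\ell$ additions, subtractions, multiplications or divisions on earlier results, never dividing by zero. It *computes* a vector if all entries of the vector occur among its results.

Each result is a quotient of two integers that have $2^{O(\ell)}$ bits and are computed by a division-free program of length $O(\ell)$. Comparing two results therefore reduces to PosSLP. For an integer $h$, the power $2^h$ is computed in $O(\log(2+|h|))$ operations. A solution of a consistent linear system is computed from its coefficients in polynomially many operations, by Gaussian elimination with a suitable fixed choice of pivots.

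An instance has *size* $\ell$ if $n+\sum_i(2d_i+1)\le\ell$ and its data are computed by a program of length at most $\ell$. This covers rational data written in binary. The symbol $\operatorname{poly}$ denotes a polynomial that does not depend on the instance.

**Lemma 1** (Renegar [17, Proposition 1.3]). *Consider first-order formulas over the reals with a fixed number of quantifier blocks. Suppose that the number of variables, the number of polynomials and their degrees are at most $k$, and that the coefficients are integers with at most $2^k$ bits. If such a formula defines a nonempty set, then the set contains a point of norm less than $2^{2^{\operatorname{poly}(k)}}$.*

By (F1), membership in $K$ and in $\operatorname{int}K$ has existential descriptions of polynomial size. We also use a *threshold form* of the lemma. If a property of $\varepsilon>0$ is defined by such a formula, holds for some $\varepsilon$, and is inherited by smaller values, then it holds for $\varepsilon=2^{-2^{\operatorname{poly}(k)}}$. This follows by applying the lemma to the set of reciprocals.

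## 3. The nodes of a central pair

Throughout this section, the instance has size $\ell$, is strictly feasible, and has a bounded feasible set.

**Proposition 1.** *There exist $x^*\in X$ and $y^*$ with $A^\top y^*=0$ that have the following property. Put*
$$(P_i,\mu_i)=\begin{cases}(z(i,x^*),\,y^*(i)),& i\in I_P,\\ (y^*(i),\,z(i,x^*)),& i\in I_H.\end{cases}$$
*Then, for disjoint index sets $J_i$ with $|J_i|=d_i+1$,*
$$\mu_i=\sum_{j\in J_i}\lambda_j\operatorname{ev}(\theta_j),\quad \lambda_j>0,\quad H_i:=H(\mu_i)\succ0,\quad P_i=H^*(H_i^{-1}).\tag{1}$$
*The numbers $\theta_j$, $\lambda_j$, $1/\lambda_j$, the coefficients of $P_i$, and the reciprocal of its leading coefficient have modulus at most $2^{2^{\operatorname{poly}(\ell)}}$.*

**Proof.** Maximize
$$\sum_{i\in I_H}\log\det H(z(i,x))+\sum_{i\in I_P}\log\det G_i$$
over $x\in X$ and $G_i\succeq0$ with $H^*(G_i)=z(i,x)$. This set is compact, since $X$ is compact and $H^*(G)=0$, $G\succeq0$ imply $G=0$. By strict feasibility, the maximum is attained at a point $(x^*,G)$ where all the matrices are positive definite.

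For $i\in I_P$, let $y^*(i)$ be the Lagrange multiplier of the linear equation for $G_i$. For $i\in I_H$, put $y^*(i)=H^*(H(z(i,x^*))^{-1})$. Stationarity gives $G_i^{-1}=H(y^*(i))$ and $A^\top y^*=0$. Together with (F2), this proves (1).

Now introduce variables for $H_i^{-1}$ and for the reciprocals in the statement. All the required relations become polynomial equations and inequalities, and positive definiteness of $H_i$ follows from its invertibility and $\lambda_j>0$. Lemma 1 gives a solution with the stated bounds. ∎

Fix such a pair. Put $J=\bigcup_iJ_i$ and $D=2\max_id_i$. For $j\in J_i$, define
$$u_j(t)=\sqrt{\lambda_j}\,H_i^{-1/2}v(t),\qquad\text{so that}\qquad \|u_j(t)\|^2=\lambda_jP_i(t).\tag{2}$$
By (1), the outer products of the $d_i+1$ vectors $u_j(\theta_j)$ sum to the identity. These vectors are therefore orthonormal, and
$$\lambda_jP_i(\theta_j)=1,\qquad \langle y^*,c\rangle=\langle y^*,Ax^*+c\rangle=|J|.\tag{3}$$

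Write $\lambda_jP_i(\theta_j+t)=1+\sum_{k\ge1}c_{jk}t^k$. For a *level* $s\ge0$, define
$$r_j(s)=\min_{k\ge1,\ c_{jk}\ne0}\big(2^s/|c_{jk}|\big)^{1/k},\qquad q_{j,s}(t)=2^{-s}\lambda_jP_i\big(\theta_j+r_j(s)t\big).$$
The definitions and Proposition 1 give the following properties.

- **(R1)** The function $\log_2r_j$ is concave and piecewise linear, with slopes in $\{1,\frac12,\dots,\frac1D\}$. In particular, $r_j(s-h)\ge2^{-h}r_j(s)$ for $0\le h\le s$.
- **(R2)** The polynomial $q_{j,s}$ is positive on $\mathbb R$. Its coefficients have modulus at most 1, and some coefficient of positive degree has modulus 1.
- **(R3)** There is a positive integer $S\le2^{\operatorname{poly}(\ell)}$ with $r_j(S)\ge|\theta_j|$ for all $j$. On $[0,S]$ we have $|\log_2r_j(s)|\le2^{\operatorname{poly}(\ell)}$.

We now give each node its own copy of its constraint space. Let $W$ be the subspace of all vectors $(\alpha,(w_j)_{j\in J})$ for which there is $x\in\mathbb R^n$ with
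$$w_j=A_ix+\alpha c(i)\quad(j\in J_i,\ i\in I_P),\qquad \sum_{j\in J_i}w_j=A_ix+\alpha c(i)\quad(i\in I_H).$$
The subspace $W$ depends only on the data. Let $m\le\operatorname{poly}(\ell)$ be the dimension of its ambient space. We call $j\in J_i$ a *P-node* if $i\in I_P$ and an *H-node* if $i\in I_H$.

Let $T(a,r)$ be the substitution $Q(t)\mapsto Q(a+rt)$. For vectors $a,r,\lambda$ indexed by $J$, with $r$ and $\lambda$ positive, let $F(a,r,\lambda,s)$ be the block diagonal map that fixes $\alpha$ and acts on $w_j$ by
$$2^{-s}\lambda_jT(a_j,r_j)\quad\text{at a P-node},\qquad \lambda_j^{-1}T(a_j,r_j)^{-\top}\quad\text{at an H-node}.$$
Put
$$W_s=F(\theta,r(s),\lambda,s)\,W.$$

Let $\partial$ be the matrix of differentiation, so that $\|\partial\|\le D$. For $\xi\in\mathbb R^J$, let $N(\xi)$ act as zero on $\alpha$, as $\xi_j\partial$ at a P-node, and as $-\xi_j\partial^\top$ at an H-node. These nilpotent matrices commute, and they generate the shifts of the nodes:
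$$F(a+r\xi,r,\lambda,s)=\exp(N(\xi))\,F(a,r,\lambda,s).\tag{4}$$
Here and below, products and quotients of vectors indexed by $J$ are taken componentwise.

For a subspace $V$ with orthogonal projector $\Pi_V$, put
$$\|M\|_V=\|(\mathrm{Id}-\Pi_V)M\Pi_V\|=\max_{w\in V,\ \|w\|\le1}\operatorname{dist}(Mw,V).$$
This seminorm measures how far $V$ is from being invariant under $M$. For invertible $B$ and $k\ge1$,
$$\|BMB^{-1}\|_{BV}\le\|B\|\,\|B^{-1}\|\,\|M\|_V,\qquad \|M^k\|_V\le k\|M\|^{k-1}\|M\|_V.\tag{5}$$
The first inequality follows from the distance formula. The second follows by induction, on inserting $\Pi_V+(\mathrm{Id}-\Pi_V)$ between $M$ and $M^{k-1}$.

The next proposition says that no shift of the nodes comes close to preserving $W_s$.

**Proposition 2.** *There is $\Gamma_1=2^{\operatorname{poly}(\ell)}$ such that $\|\xi\|_\infty\le\Gamma_1\|N(\xi)\|_{W_s}$ for all $s\ge0$ and $\xi\in\mathbb R^J$.*

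**Proof.** Define $w=(1,(w_j))$ and $w'=(-2^{-s}|J|,(w'_j))$ by
$$(w_j,w_j')=\begin{cases}(q_{j,s},\operatorname{ev}(0))&\text{at a P-node},\\(\operatorname{ev}(0),q_{j,s})&\text{at an H-node}.\end{cases}$$
The vector $w$ lies in $W_s$. It is the image of the element of $W$ with $\alpha=1$ and $x=x^*$ whose components are $P_i$ at P-nodes and $\lambda_j\operatorname{ev}(\theta_j)$ at H-nodes.

The vector $w'$ is orthogonal to $W_s$. Indeed, take an element of $W$ with parameters $(\alpha,x)$. In the inner product of its image with $w'$, the nodes of constraint $i$ contribute $2^{-s}\langle y^*(i),A_ix+\alpha c(i)\rangle$, for either type of constraint. By $A^\top y^*=0$ and (3), these contributions sum to $2^{-s}\alpha|J|$, which the first coordinate cancels.

By homogeneity, assume $\|\xi\|_\infty=1$. Consider
$$f(t)=\langle w',\exp(tN(\xi))w\rangle=-2^{-s}|J|+\sum_{j\in J}q_{j,s}(\pm t\xi_j),$$
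where the sign is plus at P-nodes and minus at H-nodes.

By repeated use of (F3), a polynomial of degree at most $D$ that is bounded by 1 on $[-1,1]$ has coefficients of modulus at most $D^{2D}$. Choose $j$ with $|\xi_j|=1$ and put $U=(|J|+1)D^{2D}$. By (R2), the polynomial $q_{j,s}(Ut)$ has a coefficient of modulus at least $U$. Hence $q_{j,s}$ attains a value of at least $|J|+1$ on $[-U,U]$. The other polynomials in the sum are positive, so $f(t)\ge1$ for some $|t|\le U$.

On the other hand, $w\in W_s$, $w'\perp W_s$ and (5) give, for $|t|\le U$,
$$|f(t)|\le\|w\|\,\|w'\|\sum_{k=1}^D\frac{U^k}{k!}\,kD^{k-1}\,\|N(\xi)\|_{W_s}.$$
Since $\|w\|\le\sqrt m$ and $\|w'\|\le|J|+\sqrt m$, the assertion follows. ∎

By (R1), the half-line $s\ge0$ is a union of at most $|J|D$ closed intervals on each of which every $\log_2r_j$ is affine. On such an interval, let $\sigma_j$ be the slope of $\log_2r_j$. Then
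$$W_{s'}=2^{(s'-s)E}\,W_s\tag{6}$$
for $s,s'$ in the interval, where $E$ is diagonal. Its entry for $\alpha$ is 0. Its entry for the coordinate of degree $k$ is $k\sigma_j-1$ at a P-node and $-k\sigma_j$ at an H-node. A direct calculation in each block gives $EN(\xi)-N(\xi)E=-N(\sigma\xi)$, and hence
$$\exp(-N(\xi))\,E\,\exp(N(\xi))=E-N(\sigma\xi).\tag{7}$$

**Proposition 3.** *There is a set $C\subset\mathbb R$ with $0\in C$ and $|C|\le|J|Dm^2+1$ such that, on each of the above intervals,*
$$\|E\|_{W_s}\le2D\cdot2^{-\operatorname{dist}(s,C)/D^2}.$$

**Proof.** Fix an interval, and extend its family of subspaces by formula (6) to a family $V_s$, $s\in\mathbb R$. The entries of $E$ lie in $[-D,D]$ and are fractions with denominators at most $D$. Hence its distinct entries $h_0<h_1<\cdots$ differ by at least $D^{-2}$. We have
$$E=h_0\,\mathrm{Id}+\sum_{l\ge1}(h_l-h_{l-1})Z_l,$$
where $Z_l$ projects onto the coordinates whose entry is at least $h_l$. The coefficients of the $Z_l$ sum to at most $2D$, so it suffices to estimate each $\|Z_l\|_{V_s}$.

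Fix $Z=Z_l$. For $1\le k\le\dim V_s$, put
$$\tau_k(s)=\min_{V'\subset V_s,\ \dim V'=k}\ \max_{0\ne w\in V'}\frac{\|Zw\|}{\|w-Zw\|}\in[0,\infty].$$
Write $\Pi=\Pi_{V_s}$. By the Courant–Fischer theorem, the eigenvalues of $\Pi Z\Pi$ on $V_s$ are $\rho_k=\tau_k^2/(1+\tau_k^2)$, with $\rho_k=1$ when $\tau_k=\infty$. Therefore
$$\|Z\|_{V_s}^2=\|\Pi Z\Pi-(\Pi Z\Pi)^2\|=\max_k\rho_k(1-\rho_k)\le\max_k\min\{\tau_k,1/\tau_k\}^2 .$$

For $h>0$, applying $2^{hE}$ to $w$ multiplies the ratio $\|Zw\|/\|w-Zw\|$ by a factor between $2^{h/D^2}$ and $2^{2Dh}$. The same bounds hold for $\tau_k$ when $s$ increases by $h$. Thus $\tau_k$ is identically 0, or identically $\infty$, or equal to 1 at exactly one point $s_k$. In the last case,
$$\min\{\tau_k(s),1/\tau_k(s)\}\le2^{-|s-s_k|/D^2}.$$
Let $C$ consist of 0 and all the points $s_k$, over all projectors $Z_l$ and all intervals. ∎

Because (7) is affine in $\xi$, Propositions 2 and 3 lead to a linear rule for improving approximate nodes.

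**Proposition 4.** *Let $s$ lie in one of the above intervals, and suppose that $|a_j-\theta_j|\le r_j(s)$ for all $j$. Let $\hat r_j$ and $\hat\lambda_j$ be within a factor 2 of $r_j(s)$ and $\lambda_j$. Put $V=F(a,\hat r,\hat\lambda,s)W$, and let $\eta$ solve the linear least-squares problem*
$$\min_{\eta\in\mathbb R^J}\ \big\|(\mathrm{Id}-\Pi_V)\big(E+N(\sigma\eta)\big)\Pi_V\big\|_F^2,\tag{8}$$
*where $\|\cdot\|_F$ is the Frobenius norm. Then $a^+=a-\hat r\eta$ satisfies*
$$|a_j^+-\theta_j|\le\Gamma_2\,\|E\|_{W_s}\,r_j(s)\quad\forall j\in J,\qquad \Gamma_2=2^{\operatorname{poly}(\ell)}.$$

**Proof.** Put $\delta=(a-\theta)/r(s)$ and $\kappa=\hat r/r(s)$. By (4), $V=BW_s$ with $B=\Delta\exp(N(\delta))$. The diagonal matrix $\Delta$ has entry 1 for $\alpha$. Its entry of degree $k$ is $(\hat\lambda_j/\lambda_j)\kappa_j^k$ at a P-node and the reciprocal of this number at an H-node. Hence
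$$\beta:=\|B\|\,\|B^{-1}\|\le4^{D+1}\exp(2D).$$

The matrix $\Delta$ commutes with $E$, and $\Delta^{-1}N(\xi)\Delta=N(\kappa\xi)$. By (7),
$$B^{-1}\big(E+N(\sigma\eta)\big)B=E+N(\xi),\qquad \xi=\sigma(\kappa\eta-\delta).$$
The choice $\eta=\delta/\kappa$ gives $\xi=0$. By (5), the minimizer of (8) therefore satisfies $\|E+N(\sigma\eta)\|_V\le\sqrt m\,\beta\|E\|_{W_s}$. Using (5) again and the triangle inequality, we get
$$\|N(\xi)\|_{W_s}\le(1+\sqrt m\,\beta^2)\|E\|_{W_s}.$$
Finally, $|a_j^+-\theta_j|=r_j(s)|\xi_j|/\sigma_j\le D\,r_j(s)\|\xi\|_\infty$, and Proposition 2 completes the proof. ∎

## 4. Strictly feasible solutions computed by short programs

**Theorem 1.** *Every strictly feasible instance of* (**HP**) *of size $\ell$ has a strictly feasible solution $x$ that is computed by a program of length $\operatorname{poly}(\ell)$. The same program computes positive definite Gram matrices of the polynomials $z(i,x)$, $i\in I_P$.*

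**Proof.** By Lemma 1, there is a strictly feasible point with $\|x\|_\infty<R=2^{2^{\operatorname{poly}(\ell)}}$. Add the constraints $R\pm x_l\ge0$, $l=1,\dots,n$. The new instance has size $\operatorname{poly}(\ell)$, so we may assume the setting of Section 3.

Only the existence of a program is claimed. Its pivots, exponents and small rational constants may therefore be chosen with knowledge of the central pair.

Let $\gamma=\lceil\log_2(2D\Gamma_2)\rceil\le\operatorname{poly}(\ell)$. We maintain an integer level $s\ge0$ and an already computed vector $a$ such that
$$|a_j-\theta_j|\le r_j(s)\quad\forall j\in J.\tag{9}$$

*Initial Step.* Take $s=S$ and $a=0$. Then (9) holds by (R3).

*Iteration* ($s\ge1$). Compute $2^s$, and powers of two $\hat r_j,\hat\lambda_j$ within a factor 2 of $r_j(s),\lambda_j$. By (R3) and Proposition 1, this takes $\operatorname{poly}(\ell)$ operations. Let $g=\operatorname{dist}(s,C)$. Since $0\in C$, we have $g\le s$.

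If $g<2D^2(\gamma+1)$, make a *short step*. Add $k_j\hat r_j/4$ to $a_j$, where the integer $k_j\in[-8,8]$ is chosen so that the new error is at most $\hat r_j/8\le r_j(s)/4$. By (R1), condition (9) then holds at level $s-1$.

Otherwise, make a *long step*. Replace $a$ by the vector $a^+$ of Proposition 4. Forming $\Pi_V$ and solving (8) requires only linear algebra on numbers already computed. Put $h=\lfloor g/D^2\rfloor-\gamma$, so that $g/(2D^2)\le h\le s$. Propositions 3 and 4 and (R1) give
$$|a_j^+-\theta_j|\le2^{\gamma-g/D^2}r_j(s)\le2^{-h}r_j(s)\le r_j(s-h).$$
Thus (9) holds at level $s-h$.

*Number of iterations.* Short steps are made at distinct integer levels within distance $2D^2(\gamma+1)$ of $C$. There are $\operatorname{poly}(\ell)$ such levels.

Assign each long step to a nearest point $\bar s\in C$, so that $g=|s-\bar s|\in[1,S]$. Among the steps assigned to $\bar s$ with $s>\bar s$, each value of $g$ is at most $1-1/(2D^2)$ times the preceding one. Among those with $s<\bar s$, each value is at least $1+1/(2D^2)$ times the preceding one. Hence $O(D^2\log(2S))$ steps are assigned to each point of $C$. The level $s=0$ is therefore reached after $\operatorname{poly}(\ell)$ iterations.

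*Final Step.* Let $\epsilon=2^{-\operatorname{poly}(\ell)}$ be sufficiently small. Adding to $a_j$ a multiple of $\hat r_j$, with a dyadic coefficient of $\operatorname{poly}(\ell)$ bits, we achieve $|a_j-\theta_j|\le\epsilon r_j(0)$. Similarly, we compute $\tilde\lambda_j$ with $|\tilde\lambda_j/\lambda_j-1|\le\epsilon$. Put
$$\tilde H_i=\sum_{j\in J_i}\tilde\lambda_j\,v(a_j)v(a_j)^\top .$$

By (2) and (R2), $\|u_j(t)\|^2\le D+1$ for $|t-\theta_j|\le r_j(0)$. Applying (F3) to the inner products of $u_j$ with unit vectors gives
$$\|u_j(a_j)-u_j(\theta_j)\|\le D^2\sqrt{D+1}\,\epsilon.$$
The vectors $u_j(\theta_j)$, $j\in J_i$, form an orthonormal basis. Hence
$$H_i^{-1/2}\tilde H_iH_i^{-1/2}=\sum_{j\in J_i}\frac{\tilde\lambda_j}{\lambda_j}\,u_j(a_j)u_j(a_j)^\top$$
is within $\operatorname{poly}(\ell)\,\epsilon$ of the identity. We fix $\epsilon$ so that $\tilde H_i\succ0$ and all eigenvalues of $\tilde H_i^{-1}H_i$ and $\tilde H_iH_i^{-1}$ are within $1/|J|$ of 1.

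Now minimize
$$\sum_{i\in I_H}\operatorname{tr}\Big[\big(\tilde H_i^{-1}H(z(i,x))-\mathrm{Id}\big)^2\Big]+\sum_{i\in I_P}\operatorname{tr}\Big[\big(\tilde H_iG_i-\mathrm{Id}\big)^2\Big]\tag{10}$$
over $x$ and symmetric $G_i$, subject to $H^*(G_i)=z(i,x)$ for $i\in I_P$. The terms of (10) are the squared Frobenius distances from the identity of the matrices
$$\tilde H_i^{-1/2}H(z(i,x))\tilde H_i^{-1/2}\qquad\text{and}\qquad\tilde H_i^{1/2}G_i\tilde H_i^{1/2}.$$
Thus (10) is a nonnegative convex quadratic function with already computed coefficients, and a minimizer is obtained from a linear system.

At $x=x^*$, $G_i=H_i^{-1}$, the value of (10) is at most $|J|\cdot|J|^{-2}<1$. So at the computed minimizer each of these distances is less than 1. All matrices $H(z(i,x))$, $i\in I_H$, and $G_i$, $i\in I_P$, are then positive definite. ∎

## 5. A CQ-free optimality criterion with short certificates

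From now on, (**HP**) need not be strictly feasible. Theorem 1 will be applied to auxiliary systems that are. We first recall the sequential multiplier rule (cf. [7]).

**Lemma 2.** *If $x^0$ is optimal in* (**HP**)*, then for every $\varepsilon>0$ there is $y\in\operatorname{int}K^*$ with*
$$\|A^\top y+b\|_\infty<\varepsilon,\qquad \langle y,Ax^0+c\rangle<\varepsilon.\tag{11}$$

**Proof.** Put $z^0=Ax^0+c$. Since $\operatorname{int}K^*$ is dense in $K^*$, it suffices to show that $(-b,0)$ lies in the closure of the cone
$$\{(A^\top y,\ \langle y,z^0\rangle+\rho):y\in K^*,\ \rho\ge0\}.$$
If it does not, separation gives $h\in\mathbb R^n$ and $\alpha\ge0$ with $Ah+\alpha z^0\in K$ and $b^\top h>0$. Then $x^0+h/(1+\alpha)$ is feasible and better than $x^0$, a contradiction. ∎

**Theorem 2** [Optimality criterion]. *There are polynomials $p_1,p_2$ with the following property. Consider an instance of* (**HP**) *of size $\ell$ and a feasible solution $x^0$ computed by a program of length at most $\ell$. Put $\varepsilon=2^{-2^{p_1(\ell)}}$. Then the following statements are equivalent.*

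*(a) The solution $x^0$ is optimal.*

*(b) Some $y\in K^*$ satisfies (11).*

*(c) Some $y\in\operatorname{int}K^*$ satisfies (11) and is computed, together with positive definite Gram matrices of its polynomial components, by a program of length at most $p_2(\ell)$.*

**Proof.** Clearly (c) implies (b).

*Sufficiency*, (b) ⇒ (a). Suppose that $x^0$ is not optimal. Apply Lemma 1 to the set of pairs $(h,\rho)$ with $x^0+h\in X$, $\rho>0$ and $\rho\,b^\top h=1$. It gives $R=2^{2^{p(\ell)}}$, for a fixed polynomial $p$, and a vector $h$ with
$$x^0+h\in X,\qquad\|h\|_1\le R,\qquad b^\top h\ge1/R.$$
Take $p_1=p+2$, so that $\varepsilon=R^{-4}$. For $y$ as in (b),
$$0\le\langle y,A(x^0+h)+c\rangle=\langle y,Ax^0+c\rangle+h^\top(A^\top y+b)-b^\top h<\varepsilon(1+R)-1/R<0,$$
a contradiction.

*Necessity*, (a) ⇒ (c). The condition $y\in\operatorname{int}K^*$ and the inequalities (11) express strict feasibility in an instance of (**HP**) with variable $y$ and size $\operatorname{poly}(\ell)$. This instance is strictly feasible by Lemma 2, and Theorem 1 applies. ∎

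All optimal solutions of a problem may be irrational. They still have short descriptions to exponentially many digits.

**Theorem 3.** *Suppose that an instance of* (**HP**) *of size $\ell$ has an optimal solution. Then, for every integer $k\ge1$, a program of length $\operatorname{poly}(\ell+k)$ computes a point within distance $2^{-2^k}$ of the set of optimal solutions.*

**Proof.** By Lemma 1, there is an optimal $\bar x$ with $\|\bar x\|_\infty<R=2^{2^{\operatorname{poly}(\ell)}}$. By compactness, the following holds for all sufficiently small $\varepsilon>0$: every $x$ with
$$\|x\|_\infty\le R,\qquad Ax+c+\varepsilon e\in K,\qquad b^\top x\ge b^\top\bar x-\varepsilon\tag{12}$$
is within $2^{-2^k}$ of an optimal solution. This property of $\varepsilon$ involves $\bar x$ only through the optimal value, and it is expressed with a fixed number of quantifier blocks. By the threshold form of Lemma 1, it holds for $\varepsilon=2^{-2^{\operatorname{poly}(\ell+k)}}$.

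With this $\varepsilon$, consider the system
$$\|x\|_\infty<R,\quad Ax+c+\varepsilon e\in\operatorname{int}K,\quad y\in\operatorname{int}K^*,\quad c^\top y+R\|A^\top y+b\|_1<b^\top x+\varepsilon.$$
We use the identity
$$c^\top y+\bar x^\top(A^\top y+b)=\langle y,A\bar x+c\rangle+b^\top\bar x.$$
Together with Lemma 2, it shows that the system has a solution with $x=\bar x$. It also shows that $c^\top y+R\|A^\top y+b\|_1\ge b^\top\bar x$ for all $y\in K^*$, so every solution satisfies (12). Express the norms by strict linear inequalities with auxiliary variables, and apply Theorem 1. ∎

### 5.1. A short discussion

Criterion 2 of [3] uses several layers of real multiplier vectors, and sequential criteria use infinitely many. Theorem 2 uses one term of a multiplier sequence. That one sufficiently accurate term is enough follows from standard bounds. The substance of the theorem is statement (c): this term can be written down briefly, although its entries may be doubly exponentially large.

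The criteria of [3] apply to arbitrary real data, whereas Theorem 2 requires rational data. Moreover, our proof chooses the exponents of the weights and radii, the slopes $\sigma_j$, and the digits in the short steps with knowledge of the central pair. It gives no polynomial-time method for finding a certificate.

The restriction to one index variable enters through the radii. A neighbourhood of a node is described by a single number, and only the binary exponent of that number is needed. For a general semidefinite block, the corresponding neighbourhood is an ellipsoid whose orientation may itself require exponentially many digits. Our argument does not cover that case.

## 6. Examples

**Example 1.** Consider the problem
$$\max\ x_1\quad\text{s.t.}\quad x_1t^3+x_2t^4\ge0\quad\forall t\in\mathbb R.$$
The feasible set is $\{x_1=0,\ x_2\ge0\}$, so $x^0=0$ is optimal. A KKT multiplier would be a vector $y\in\mathcal H_2$ with $y_3=-1$ and $y_4=0$. None exists, because $y_2y_4\ge y_3^2$ on $\mathcal H_2$.

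For $\rho>0$, the vector
$$y=\rho^{-3}\operatorname{ev}(-\rho)+\rho\big(\operatorname{ev}(-1)+\operatorname{ev}(0)+\operatorname{ev}(1)\big)$$
lies in $\operatorname{int}\mathcal H_2$ and has $y_3=-1$, $y_4=3\rho$. With $\rho=\varepsilon/4$, obtained by repeated squaring, it is a certificate as in Theorem 2(c).

**Example 2.** This example shows that floating-point numbers with long exponents cannot replace programs. Let $\epsilon=2^{-2^k}$, and consider the two constraints
$$\epsilon^{-2}(t^3-2)^2+\epsilon\pm(t-x)\ge0\quad\forall t\in\mathbb R.$$
The instance has size $O(k)$. Put $\omega=2^{1/3}$. Since $|t^3-2|\ge|t-\omega|$, every $x$ with $|x-\omega|\le\epsilon/2$ is strictly feasible. Taking $t=\omega$ shows that every feasible $x$ satisfies $|x-\omega|\le\epsilon$.

A feasible fraction $x=p/q$ with $q>0$ therefore satisfies $q^{-3}\le|x^3-2|\le12\epsilon$. It has exponentially many digits, although it lies between 0 and 2. On the other hand, $O(k)$ Newton steps for $t^3=2$, started at $t=2$, compute a strictly feasible point.

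## 7. Complexity of exact feasibility and of immobility

Following [3], call $i\in I$ *immobile* if $z(i,x)\notin\operatorname{int}K_i$ for all $x\in X$. Following [4], call $t_0$ an *immobile index* of a constraint $i\in I_P$ if the polynomial $z(i,x)$ vanishes at $t_0$ for all $x\in X$.

**Theorem 4.** *For instances of* (**HP**) *with rational data, each of the following questions belongs to $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$:*

1. *Is the problem feasible?*
2. *Is it strictly feasible?*
3. *Is a given rational point optimal?*
4. *Is a given constraint, or a given rational index of a polynomial constraint, immobile?*

*Moreover, the feasibility question belongs to NP if and only if PosSLP belongs to NP.*

**Proof.** Choose $R=2^{2^{\operatorname{poly}(\ell)}}$ so that $X$, if nonempty, has a point with $\|x\|_\infty<R$. Consider the systems
$$\|x\|_\infty<R,\qquad Ax+c+\varepsilon e\in\operatorname{int}K,\tag{13}$$
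$$y\in\operatorname{int}K^*,\qquad c^\top y+R\|A^\top y\|_1<0.\tag{14}$$
If $X\ne\emptyset$, then (13) is solvable for every $\varepsilon>0$, and (14) is not solvable.

If $X=\emptyset$, the compact convex set $\{Ax+c:\|x\|_\infty\le R\}$ is strictly separated from $K$. Then (14) is solvable, and (13) is not solvable for small $\varepsilon$. By the threshold form of Lemma 1, the value $\varepsilon=2^{-2^{\operatorname{poly}(\ell)}}$ is small enough.

For this $\varepsilon$, exactly one of the two systems is solvable. By Theorem 1, it has a solution computed, together with Gram matrices, by a program of polynomial length. A nondeterministic machine guesses the program. It checks that no divisor is zero, that the linear inequalities and Gram identities hold, and that the Hankel and Gram matrices have positive pivots. These checks amount to polynomially many PosSLP queries. This settles question 1.

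The remaining questions reduce to feasibility, by the threshold form of Lemma 1 with a suitable $\varepsilon=2^{-2^{\operatorname{poly}(\ell)}}$:

- The problem is strictly feasible iff $Ax+c-\varepsilon e\in K$ is solvable.
- A point $x^0$ is optimal iff $Ax^0+c\in K$ and no $x\in X$ satisfies $b^\top x\ge b^\top x^0+\varepsilon$.
- A constraint $i$ is immobile iff no $x\in X$ satisfies $z(i,x)-\varepsilon e(i)\in K_i$.
- An index $t_0$ is immobile iff no $x\in X$ satisfies $\langle\operatorname{ev}(t_0),z(i,x)\rangle\ge\varepsilon$.

It remains to prove the last assertion. An integer $M$ is nonpositive iff $1-M$ is positive. Hence, if PosSLP is in NP, both answers to every query have NP certificates, and feasibility is in NP.

For the converse, we recall the idea of Tarasov and Vyalyi [10] in a form that stays within (**HP**). The identities
$$uv=\tfrac14(u+v)^2-\tfrac14(u-v)^2,\qquad(u-v)^2=(2u^2+2v^2)-(u+v)^2$$
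convert a division-free program for $M-1$, with linear overhead, into two programs with outputs $M_1,M_2\ge0$ such that $M-1=M_1-M_2$. The new programs use only nonnegative constants, nonnegative linear combinations and squaring.

In each of them, replace every assignment by the inequality "variable ≥ assigned expression", and minimize the output variable. This gives a strictly feasible problem over cones $\mathcal H_1$ with optimal value $M_1$ or $M_2$, respectively. Its Lagrangian dual attains the same value.

Thus $M>0$ iff the first problem has a dual feasible solution whose value is at least that of some primal feasible solution of the second. This is a feasibility question for an instance of (**HP**) with data written in binary. So if feasibility is in NP, then PosSLP is in NP. ∎

## 8. Conclusions

For rational problems with univariate polynomial and Hankel constraints, strictly feasible solutions and CQ-free optimality certificates can be described by programs of polynomial length, whatever the degrees and the number of constraints. Whether exact feasibility for this class belongs to NP is therefore equivalent to the purely arithmetic question whether PosSLP does.

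Two questions remain open here. The first is whether the programs can be found with polynomially many arithmetic operations and comparisons when the degrees are unbounded. The second is whether Theorem 1 extends to general semidefinite constraints, already with many unstructured blocks of order three.
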